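\documentclass[11pt]{article}
\usepackage[a4paper,margin=26mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}
\newcommand{\cc}{\boxtimes}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{Linear Codes on Symmetric Markov Noise:\\
A Reduction to the Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For binary linear codes behind a random interleaver, additive symmetric Markov
noise is no harder than erasures of the same capacity. If the noise bit changes
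with probability $p$, the equivocation of every interleaved linear code of
length $n$ exceeds its equivocation at erasure probability $h_2(p)$ by at most
$o(n)$. Linear codes that achieve erasure capacity in block error also achieve
the Markov capacity under maximum-likelihood decoding, after interleaving and
the removal of at most one information bit. The analogous implication is known
to fail on the binary symmetric channel. It becomes true on all binary-input
memoryless symmetric channels once adjacent interleaved bits are added modulo
two. At a fixed rate, a sufficiently small gap $\delta$ to erasure capacity
shrinks to $O(\delta^2)$ on Markov noise, and disappears for transitive codes.
For spatially coupled MacKay--Neal codes, the reduction extends to BCJR and
sum-product density evolution in the limit of large coupling width. This covers
three degree triples whose sum-product decoder misses capacity on the binary
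symmetric channel. The main step is an analytic comparison of a pairwise error
exponent with Samorodnitsky's bound on the weight distribution.
\end{abstract}

\section{Introduction}

Kasai~\cite{KasaiMarkov} proved that spatially coupled $(\ell,3,3)$
MacKay--Neal (MN) codes achieve the capacity of symmetric Markov noise. The proof
compares this channel with general binary-input memoryless symmetric (BMS)
channels, whereas its predecessor for erasures with memory needed only the
binary erasure channel (BEC)~\cite{Fukushima}. We ask whether the BEC is enough
for Markov noise too. One would expect it not to be, since among BMS channels of
a given capacity the BEC leaves the least equivocation. We prove that it is
enough, and that under optimal decoding the reduction applies to every linear
code.

\subsection{Historical background}

Erasure capacity is known for many structured families, including Reed--Muller
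(RM) and extended BCH codes~\cite{KudekarRM}. Samorodnitsky turned erasure
performance into a bound on the weight distribution~\cite{Sam1,Sam2}. It follows
that codes achieving erasure capacity, with sufficient minimum distance, correct
a constant fraction of random errors~\cite{HSS}. Hassani, Kudekar, Mondelli and
Urbanke recently found the exact limit of such implications for memoryless
channels~\cite[Theorem~2]{HKMU}. Erasure capacity at rate $R$ guarantees reliable
decoding when the Bhattacharyya parameter is below $1-R$, and one family fails
on every other BMS channel. On the binary symmetric channel (BSC) at rate $1/2$,
the guarantee ends at crossover probability $0.067$, while capacity allows
$0.110$.

For channels with memory, the classical remedy combines interleaving with
decision feedback between codewords~\cite{Mushkin}. Randomly scrambled RM codes
attain the symmetric capacity of injective indecomposable finite-state channels
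in bit error~\cite{PKCR}. That proof depends on the structure of RM codes.

Coupled MN codes achieve BEC capacity under sum-product decoding for degrees
$(\ell,2,2)$~\cite{Obata} and $(\ell,3,3)$~\cite{Okazaki}. The second family does
so on all BMS channels, by a partly computer-assisted positivity
theorem~\cite{KasaiBMS} on which~\cite{KasaiMarkov} relies. For $(3,2,2)$,
$(4,2,2)$ and $(5,2,2)$ that positivity is false, and density evolution fails on
some BSCs of capacity above the rate~\cite[Theorem~1.2]{KasaiBMS}.

Symmetric Markov noise can also be viewed as an inner code followed by a BSC,
which connects our question with interleaved serial
concatenation~\cite{Benedetto}. Pfister and Siegel showed that many interleaved
rate-one stages bring an arbitrary outer code to the Gilbert--Varshamov
distance~\cite{PfisterSiegel}. Hsu and Anastasopoulos reached capacity with an
outer low-density parity-check ensemble and a sparse inner code~\cite{HA}. Here
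the outer linear code is arbitrary, and there is one inner stage of weight two.

\subsection{Channel and results}

Write $h_2$ for binary entropy in bits. For $x\in\mathbb F_2^n$, let $|x|$ be its
weight, put $\|x\|=\min\{|x|,n-|x|\}$, and define $Dx\in\mathbb F_2^{n-1}$ by
$(Dx)_t=x_t\oplus x_{t+1}$.

\begin{definition}[Interleaved symmetric Markov noise]\label{def:channel}
Let $0<p<1/2$. The noise $E\in\mathbb F_2^n$ has a fair first bit and independent
increments $Z=DE$, which are iid Bernoulli$(p)$. A uniform word $X$ of a linear
code $\C\subseteq\mathbb F_2^n$ is received as
\[
 Y=\pi X\oplus E .
\]
An \emph{$L$-section interleaver} $\pi$ permutes each of $L$ consecutive sections
of length $M=n/L$ uniformly and independently. We take $L=1$ unless stated
otherwise. The variables $X,\pi,E$ are independent, and the receiver knows $\pi$.
\end{definition}

The capacity is $1-h_2(p)$. The bit $Y_1$ is independent of $(X,\pi,DY)$, and
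$DY=D\pi X\oplus Z$. Hence $X\oplus v$ is at least as likely as $X$ exactly when
$|Z\oplus D\pi v|\leq|Z|$. In particular, a word cannot be distinguished from its
complement. We measure maximum-likelihood (ML) errors by
\[
 P_j(\C,p)=\Pr\bigl\{\,|Z\oplus D\pi v|\leq|Z|
 \text{ for some }v\in\C\text{ with }\|v\|\geq j\,\bigr\}.
\]
On $\mathrm{BEC}(\epsilon)$, let $H_\epsilon(\C)$ be the equivocation in bits and
$B_\epsilon(\C)$ the probability that the codeword is not determined.

\begin{theorem}[Erasure reduction]\label{thm:main}
Fix $0<p<1/2$.
\begin{enumerate}
\item[(a)] For fixed $L$, uniformly over linear codes of length $n=LM$,
\[
 H(X\mid Y,\pi)\leq H_{h_2(p)}(\C)+o(n).
\]
\item[(b)] Let $L=1$ and $h_2(p)<\epsilon<1$. There are $A,c>0$, depending only
on $p,\epsilon$, such that every linear code satisfies
\begin{equation}\label{eq:tail}
 P_j(\C,p)\leq A\,2^{H_\epsilon(\C)}e^{-cj}\qquad(j\geq1).
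\end{equation}
\end{enumerate}
\end{theorem}

\begin{corollary}[Block error]\label{cor:block}
Let $0<\epsilon<1$, and let $\C_n$ be nonzero linear codes with
$B_\epsilon(\C_n)\to0$. There are subcodes $\C_n'$ of codimension at most one, on
which $D\pi$ is injective, such that for every $p$ with $h_2(p)<\epsilon$ both of
the following tend to zero in mean over $\pi$:
\begin{enumerate}
\item[(a)] the ML block error of $\pi\C_n'$ on Markov noise with parameter $p$;
\item[(b)] the supremum of the ML block error of $D\pi\C_n'$ over BMS channels of
capacity at least $1-h_2(p)$.
\end{enumerate}
\end{corollary}

Thus every linear family achieving BEC capacity in block error yields one
achieving the Markov capacity. At rate $1/2$ this is the full range
$p<h_2^{-1}(1/2)\approx0.110$. The conclusion includes extended BCH codes, and
even the counterexample of~\cite{HKMU}. Codes that narrowly miss erasure capacity
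do better still. Call a code \emph{transitive} if its permutation automorphisms
act transitively on the coordinates.

\begin{theorem}[Shrinking the gap]\label{thm:gap}
For each $0<R<1$ there are $\delta_0,\Lambda>0$ with the following property. Let
$0<\delta\leq\delta_0$ and $\epsilon=1-R-\delta$. Let $\C_n$ be linear codes with
rate tending to $R$ and $H_\epsilon(\C_n)=o(n)$. Suppose that either
\begin{enumerate}
\item[(a)] $h_2(p)<1-R-\Lambda\delta^2$, or
\item[(b)] $h_2(p)<1-R$ and every $\C_n$ is transitive.
\end{enumerate}
Then \eqref{eq:tail} holds along the sequence for some $A,c>0$. If moreover
$H_\epsilon(\C_n)\to0$, both conclusions of Corollary~\ref{cor:block} hold at this
$p$. The order $\delta^2$ in \textup{(a)} cannot be improved.
\end{theorem}

These statements concern optimal decoding. For coupled MN codes we also obtain an
iterative decoder. Say that a degree triple \emph{decodes} a channel if, at the
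limit of terminated density evolution (DE), the bit errors of both variable types
tend to zero as the coupling width grows, uniformly in the chain length and the
section. Section~\ref{sec:coupling} gives the recursion.

\begin{theorem}[Sum-product decoding]\label{thm:spa}
Let $\ell>r\geq2$ and $g\geq2$. If the coupled $(\ell,r,g)$-MN family decodes
$\mathrm{BEC}(\epsilon)$, then with matched BCJR detection it decodes symmetric
Markov noise whenever $h_2(p)<\epsilon$.
\end{theorem}

By \cite{Obata,Okazaki}, the hypothesis holds for every $\epsilon<1-r/\ell$ when
$r=g\in\{2,3\}$. For degree three, Theorem~\ref{thm:spa} and the finite-code
argument of \cite[Sec.~6]{KasaiMarkov} give the capacity criterion of that paper
without BMS positivity. For degree two, the theorem includes the three triples
for which BMS positivity fails.

\subsection{Proof outline and relation to the BMS argument}

Erasure performance limits the number of codewords of weight $k$ to about
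$(2^\epsilon-1)^{-k}$. After interleaving, the ones of a light word are mostly
isolated. Each creates two transitions, and so contributes a factor $4p(1-p)$ to
the pairwise error probability. This is the square of the factor on a BSC, and it
is just small enough:
\begin{equation}\label{eq:scalar}
 4p(1-p)<2^{h_2(p)}-1\qquad(0<p<1/2).
\end{equation}
The two sides differ only at order $(1-2p)^4$ near $p=1/2$. Words of nearly
balanced weight are no more numerous than in a random code. The difficulty lies
between these two ranges, and Theorem~\ref{thm:compare} resolves it by showing
that the difference of the two exponents has at most one critical point there.

The argument in~\cite{KasaiMarkov} compares potentials one fixed point at a time.
We compare the channels on whole codes in Sections~\ref{sec:reduction}
and~\ref{sec:gap}, and recover the sign of the potential afterwards, by an area
argument in Section~\ref{sec:coupling}.

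\section{Preliminaries}\label{sec:prelim}

Write $h=h_2\ln2$, and let $\kl(a\|b)$ be binary relative entropy in nats. Let
$\nu(S)$ be the dimension of the subcode of $\C$ supported in $S$. If $S$ is the
erased set, then $H_\epsilon=\E\nu(S)$ and $B_\epsilon=\Pr\{\nu(S)>0\}$. Adding a
coordinate to $S$ raises $\nu$ by zero or one.

Put $\theta_\epsilon=2^\epsilon-1$ and
$\alpha_\epsilon=\theta_\epsilon/(1+\theta_\epsilon)<1/2$, and define
\[
 \omega_\epsilon(\alpha)=
 \begin{cases}
 \alpha\ln(1/\theta_\epsilon),&0\leq\alpha\leq\alpha_\epsilon,\\
 h(\alpha)-\epsilon\ln2,&\alpha_\epsilon\leq\alpha\leq1/2.
 \end{cases}
\]
The first branch is tangent to the second, so
$\omega_\epsilon(\alpha)\leq\alpha\ln(1/\theta_\epsilon)$ throughout. Since
$-\partial_\epsilon\omega_\epsilon=\min\{1,\alpha/\alpha_\epsilon\}\ln2$, for
$\epsilon'<\epsilon$ we have
\begin{equation}\label{eq:slope}
 2\alpha(\epsilon-\epsilon')\ln2
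 \leq\omega_{\epsilon'}(\alpha)-\omega_\epsilon(\alpha)
 \leq\frac{\alpha}{\alpha_{\epsilon'}}(\epsilon-\epsilon')\ln2 .
\end{equation}

The next lemma is Samorodnitsky's bound
\cite[Propositions~1.3--1.4 and Theorem~2.1]{Sam2}. We include a short proof of
the sectioned form that we need.

\begin{lemma}[Weight bound]\label{lem:weights}
For a linear code with $L$ sections of length $M$, the number of words
$v=(v_1,\ldots,v_L)$ with $\|v_i\|=k_i$ for all $i$ is at most
$2^{L+H_\epsilon(\C)}\exp\{M\sum_i\omega_\epsilon(k_i/M)\}$.
\end{lemma}
\begin{proof}
Let $\theta=2^\lambda-1\in[0,1]$. The function
$t\mapsto\log_2(1-\theta+\theta2^t)$ is convex, with values $0$ and $\lambda$ at
$t=0$ and $t=1$. Thus a function $f$ of one bit with $f(1)-f(0)\in[0,1]$
satisfies $\E_\theta2^f\leq2^{\E_\lambda f}$, where subscripts give the
probability of a one. Averaging preserves the bound on increments. Applying the
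inequality coordinate by coordinate therefore gives
$\E_\theta2^{\nu(S)}\leq2^{\E_\lambda\nu(S)}$, also when section $i$ has its own
parameters $\theta_i=2^{\lambda_i}-1$. A coset $a\oplus\C$ has either no word or
$2^{\nu(S)}$ words supported in $S$. If all $\lambda_i\geq\epsilon$, it follows
that
\begin{equation}\label{eq:sam}
 \sum_{v\in\C}\prod_i\theta_i^{|v_i\oplus a_i|}
 \leq2^{\E_\lambda\nu(S)}
 \leq2^{H_\epsilon+M\sum_i(\lambda_i-\epsilon)}.
\end{equation}
Choose $\theta_i=\max\{\theta_\epsilon,k_i/(M-k_i)\}$, so that
$2^{M(\lambda_i-\epsilon)}\theta_i^{-k_i}=e^{M\omega_\epsilon(k_i/M)}$. Then sum
over the $2^L$ words $a$ that are constant on each section.
\end{proof}

\begin{lemma}[From ambiguity to equivocation]\label{lem:ambiguity}
If $0<\lambda<\epsilon<1$, then
$H_\lambda\leq B_\epsilon/[4(\epsilon-\lambda)(1-B_\epsilon)]$.
\end{lemma}
\begin{proof}
Assume $\C\ne\{0\}$, and use erasure probability $t\in[\lambda,\epsilon]$. Since
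the increments of $\nu$ are zero or one, the Efron--Stein inequality and Russo's
formula give $\Var\nu\leq t(1-t)\,\partial_tH_t\leq\partial_tH_t/4$.
Cauchy--Schwarz gives $H_t^2\leq B_\epsilon\E\nu^2$, so
$\Var\nu\geq H_t^2(1/B_\epsilon-1)$. Hence
$\partial_t(-1/H_t)\geq4(1/B_\epsilon-1)$. Integrate over $[\lambda,\epsilon]$.
\end{proof}

\paragraph{Density-evolution results used.}
The following are needed only in Section~\ref{sec:coupling}. For BMS laws, $H$
denotes entropy, extended linearly to signed measures, and $\star,\cc$ denote
variable and check convolution. The laws $\Delta_0,\Delta_\infty$ are useless and
perfect, and $a\preceq a'$ means that $a'$ is degraded from $a$. The space of laws
is weakly compact, monotone sequences converge, and $H,\star,\cc$ are continuous
and monotone~\cite[Sec.~II]{Kumar}. Also $H(a\star b)+H(a\cc b)=H(a)+H(b)$, and
\cite[Prop.~8(iii)]{Kumar} gives the lower bound in
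\begin{equation}\label{eq:sign}
 0\leq H\bigl((a'-a)\star(b'-b)\bigr)\leq1
 \qquad(a\preceq a',\ b\preceq b').
\end{equation}
The upper bound holds because the middle term is at most $H(a'\star b')$.

Give each of $n$ iid fair channel inputs an independent side observation of law
$d$. As $n\to\infty$, let $\Theta_p(d)$ be the conditional input entropy per bit
and $e_p(d)$ the extrinsic BCJR law. We use two facts from~\cite{KasaiMarkov},
neither of which involves BMS positivity.
\begin{enumerate}
\item[(F1)] Both limits exist and are continuous, $e_p$ is monotone and is the
limit of finite-window detectors, and $\Theta_p(\Delta_0)=h_2(p)$. Along a
polynomial path $d_\sigma$ of laws, $\Theta_p$ has derivative
$H(e_p(d_\sigma)\star\dot d_\sigma)$ \cite[Sec.~3.1 and Lemma~4.2]{KasaiMarkov}.
\item[(F2)] Fix the chain length, coupling width, iteration count and window
radius. As $M\to\infty$, the neighbourhood explored by the decoder converges in
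law to the DE tree, with independent stationary noise in different windows
\cite[proof of Lemma~6.1]{KasaiMarkov}. That proof uses only that the degrees are
bounded.
\end{enumerate}

\section{The erasure reduction}\label{sec:reduction}

\subsection{The pairwise exponent}

Let $S(a,\gamma)$ be the entropy, in nats, of the law
$(1-a-\gamma,\gamma,\gamma,a-\gamma)$ on $\{00,01,10,11\}$. For
$0<\alpha\leq1/2$ and $0<\gamma<\min\{\alpha,p\}$, put
\begin{gather*}
 K_p(\alpha,\gamma)=2h(\alpha)+h(p)+h(2\gamma)-S(\alpha,\gamma)-S(p,\gamma),\\
 \kappa=\alpha-\gamma,\qquad\eta=1-\alpha-\gamma,\qquad
 q=\frac{p-\gamma}{1-2\gamma},\qquad z=2\sqrt{q(1-q)}.
\end{gather*}
Here $0<q<p$, and $q$ decreases with $\gamma$. We have
$\partial_\gamma K_p=\ln[\gamma^2/(z^2\kappa\eta)]$, which has positive derivative
and runs from $-\infty$ to $+\infty$. The minimum
$K_p(\alpha)=\min_\gamma K_p(\alpha,\gamma)$ is therefore attained at a unique
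point, smooth in $\alpha$, where
\begin{equation}\label{eq:stationary}
 \gamma^2=z^2\kappa\eta .
\end{equation}
From now on $\gamma,\kappa,\eta,q,z$ take their values at this point. Expanding
the entropies gives
\begin{align*}
 -S(\alpha,\gamma)&=\alpha\ln\kappa+(1-\alpha)\ln\eta
                  +\gamma\ln[\gamma^2/(\kappa\eta)],\\
 h(p)+h(2\gamma)-S(p,\gamma)&=-\kl(p\|q)-\gamma\ln z^2 .
\end{align*}
The last terms cancel by \eqref{eq:stationary}, leaving
\begin{equation}\label{eq:K}
 K_p(\alpha)=2h(\alpha)+\alpha\ln\kappa+(1-\alpha)\ln\eta-\kl(p\|q).
\end{equation}

\begin{lemma}[Pairwise bound]\label{lem:pair}
Let $p\leq p_1<1/2$ and $\|v\|=k\geq1$. Then
\[
 \Pr\bigl\{|Z\oplus D\pi v|\leq|Z|\leq p_1(n-1)\bigr\}
 \leq\frac{12\sqrt k}{p_1}\,e^{-nK_{p_1}(k/n)} .
\]
\end{lemma}
\begin{proof}
Complementing $v$ does not change $D\pi v$, so assume $|v|=k$. Use the minimizer
for $p_1$ and $\alpha=k/n$. For every $b\in\mathbb F_2^{n-1}$,
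\begin{equation}\label{eq:tilt}
 \Pr\{|Z\oplus b|\leq|Z|\leq p_1(n-1)\}\leq e^{n\kl(p_1\|q)}z^{|b|}.
\end{equation}
If $q\geq p$, this follows from the Bhattacharyya bound. If $q<p$, the likelihood
ratio of Bernoulli$(p)$ to Bernoulli$(q)$ noise increases with $|Z|$. On the event
it is at most $\exp\{(n-1)[\kl(p_1\|q)-\kl(p_1\|p)]\}$, and we apply the
Bhattacharyya bound under $q$.

To average over $\pi$, consider the stochastic matrix
\[
 T=\begin{pmatrix}\eta/(1-\alpha)&\gamma/(1-\alpha)\\
 \gamma/\alpha&\kappa/\alpha\end{pmatrix}.
\]
A word $u$ of weight $k$, read cyclically, has $t\leq|Du|+1$ transitions. By
\eqref{eq:stationary}, it contributes
$z^t(\eta/(1-\alpha))^{n-k}(\kappa/\alpha)^k$ to $\operatorname{tr}T^n\leq2$.
Using $\binom nk\geq e^{nh(\alpha)}/\sqrt{8k}$, we obtain
\[
 \E z^{|D\pi v|}\leq\frac{2\sqrt{8k}}z
 \exp\{-n[2h(\alpha)+\alpha\ln\kappa+(1-\alpha)\ln\eta]\}.
\]
Finally, $z\geq p_1/2$. Indeed, $z\geq\gamma$ by \eqref{eq:stationary}, and
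$z\geq q\geq p_1-\gamma$. Combine these estimates with \eqref{eq:K} and
\eqref{eq:tilt}.
\end{proof}

Restricting the noise before taking a union bound is the method of Gallager and
Poltyrev~\cite{Gallager,Poltyrev}. The prefactor above depends on $k$ and not on
$n$, which is why Corollary~\ref{cor:block} needs no distance hypothesis.

\subsection{Comparison with the weight bound}

Without its last term, the following estimate is the familiar comparison with a
binomial spectrum~\cite{ShulmanFeder}.

\begin{lemma}[Central weights]\label{lem:central}
With $c_p=2p^2(1-p)^2$, we have
$K_p(\alpha)\geq h(\alpha)-h(p)+c_p(1-2\alpha)^2$.
\end{lemma}
\begin{proof}
Let $(V,V')$ and $(W,W')$ have the laws defining $S(\alpha,\gamma)$ and
$S(p,\gamma)$. In nats,
\[
 K_p(\alpha)-h(\alpha)+h(p)=I(V;V\oplus V')+I(W;W').
\]
Put $m=1-2\alpha$. The event $V\ne V'$ has probability $2\gamma$ and makes $V$
fair, so the first term is at least $2\gamma\kl(1/2\|\alpha)\geq\gamma m^2$. By
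Pinsker's inequality the second is at least $8(p(1-p)-\gamma)^2$. If
$\gamma\geq p(1-p)/2$, the first bound is at least $c_pm^2$. Otherwise the second
is at least $c_p$.
\end{proof}

\begin{theorem}[Exponent comparison]\label{thm:compare}
Let $\epsilon=h_2(p)$ and $G=K_p-\omega_\epsilon$. Then $G>0$ on $(0,1/2)$,
$G(1/2)\geq0$, and $G(\alpha)/\alpha$ has a positive limit as $\alpha\downarrow0$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:central} covers $\alpha\geq\alpha_\epsilon$. Write
$\theta=\theta_\epsilon$ and $\zeta=4p(1-p)$. We first prove $\zeta<\theta$,
which is \eqref{eq:scalar}. With $t=1-2p$,
\[
 h(p)-\ln(1+\zeta)=\sum_{k\geq1}a_kt^{2k},\qquad
 a_k=\frac1{k2^k}-\frac1{2k(2k-1)} .
\]
Here $a_1=0$, $a_2,a_3>0$, $a_k<0$ for $k\geq4$, and $\sum a_k=\ln2-\ln2=0$. The
series therefore equals $\sum a_k(t^{2k}-t^6)$, which is positive.

Now let $0<\alpha<\alpha_\epsilon$ and $x=\alpha/(1-\alpha)\in(0,\theta)$. Since
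$\partial_\gamma K_p=0$ at the minimizer,
\[
 G'(\alpha)=\ln\frac{\theta\kappa}{x^2\eta}.
\]
As $\alpha\downarrow0$, we have $\gamma\to0$, $\eta\to1$ and $z^2\to\zeta$.
Equation \eqref{eq:stationary} gives $\kappa=O(\alpha^2)$, hence
$\gamma\sim\alpha$ and $\kappa\sim\alpha^2/\zeta$. Thus
\[
 G(0+)=0,\qquad G'(0+)=\ln(\theta/\zeta)>0,\qquad G(\alpha_\epsilon)>0 .
\]
If $G\leq0$ somewhere in $(0,\alpha_\epsilon)$, then $G$ has a positive local
maximum and a nonpositive local minimum in that interval. It remains to show that
it has at most one critical point there.

At a critical point $\theta\kappa=x^2\eta$. Together with
$\eta-\kappa=(1-x)/(1+x)$ and $\gamma=\alpha-\kappa$, this gives
\[
 (\kappa,\eta,\gamma)=
 \frac{\bigl(x^2(1-x),\ \theta(1-x),\ x(\theta-x)\bigr)}{(1+x)(\theta-x^2)},
 \qquad
 1-\frac{\gamma^2}{\kappa\eta}=\frac{(1-\theta)(\theta-x^2)}{\theta(1-x)^2}.
\]
The definition of $q$ says that $1-2p=(\kappa+\eta)(1-2q)$. Square this identity
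and use $(1-2q)^2=1-\gamma^2/(\kappa\eta)$. Every critical point then satisfies
\begin{equation}\label{eq:critical}
 \Phi(x):=\ln\frac{(\theta+x^2)^2}{\theta(1+x)^2(\theta-x^2)}
 =\ln\frac{1-\zeta}{1-\theta}>0 .
\end{equation}
On $[0,\theta]$ we have $x^2<\theta$, so each of $\ln(\theta+x^2)$, $-\ln(1+x)$
and $-\ln(\theta-x^2)$ is convex. Hence $\Phi$ is convex, and $\Phi(0)=0$. Such a
function takes each positive value at most once, so \eqref{eq:critical} has at
most one solution.
\end{proof}

\subsection{Transferring erasure performance}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Choose $p_1\in(p,1/2)$ with $h_2(p_1)<\epsilon$. Let $N_k$ count the codewords
with $\|v\|=k$. The Chernoff bound and Lemma~\ref{lem:pair} give
\begin{equation}\label{eq:union}
 P_j\leq e^{-(n-1)\kl(p_1\|p)}
 +\frac{12}{p_1}\sum_{j\leq k\leq n/2}\sqrt k\,N_ke^{-nK_{p_1}(k/n)} .
\end{equation}
By Lemma~\ref{lem:weights}, Theorem~\ref{thm:compare} and \eqref{eq:slope},
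\[
 N_ke^{-nK_{p_1}(k/n)}\leq2^{1+H_\epsilon}4^{-(\epsilon-h_2(p_1))k}.
\]
Since $P_j=0$ for $j>n/2$, both parts of \eqref{eq:union} have the required form.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix a small $\tau>0$, and put $p_1=p+\tau$ and $\epsilon=h_2(p_1)$. Call a word
of length $M-1$ typical if its relative weight is within $\tau$ of $p$. Let
$\mathcal L$ list the codewords $x$ for which $Y\oplus\pi x$ has typical
increments inside every section. Then $\Pr\{X\in\mathcal L\}\to1$.

In one section, consider the event that $Z$ and $Z\oplus b$ are both typical. The
map $Z\mapsto Z\oplus b$ sends the part with $|Z\oplus b|>|Z|$ into the part with
$|Z\oplus b|\leq|Z|$, and changes probabilities by a factor at most
$((1-p)/p)^{2\tau M}$. Take $b=D\pi_iv_i$, where $\|v_i\|=k_i$. By
Lemma~\ref{lem:pair} and Theorem~\ref{thm:compare}, the event has probability at
most
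\[
 \frac{24\sqrt M}{p_1}\Bigl(\frac{1-p}p\Bigr)^{2\tau M}
 e^{-M\omega_\epsilon(k_i/M)},
\]
which is trivially true also for $k_i=0$. The sections are independent. Multiply
these bounds, apply Lemma~\ref{lem:weights}, and sum over the at most $(M+1)^L$
choices of $(k_i)$. This yields
\[
 \E\bigl[|\mathcal L|\,\mathbf 1\{X\in\mathcal L\}\bigr]
 \leq2^{H_\epsilon+O(\tau n)+O(\log n)},
\]
with constants independent of the code. Conditioning on whether $X\in\mathcal L$
and using Jensen's inequality,
\[
 H(X\mid Y,\pi)\leq1+n\Pr\{X\notin\mathcal L\}
 +\log_2\bigl(1+\E[|\mathcal L|\,\mathbf 1\{X\in\mathcal L\}]\bigr).
\]
Finally $H_\epsilon\leq H_{h_2(p)}+(\epsilon-h_2(p))n$. Let $n\to\infty$ and then
$\tau\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:block}]
The minimum distance $d$ of $\C_n$ tends to infinity, because
$B_\epsilon\geq\epsilon^d$. At most one codeword lies at distance less than $d/2$
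from the all-one word, and it is nonzero. If it exists, let $\C_n'$ be a subcode
of codimension one that omits it. Otherwise let $\C_n'=\C_n$. Every nonzero
$v\in\C_n'$ has $\|v\|\geq d/2$, so $D\pi$ is injective on $\C_n'$.

Choose $h_2(p)<\lambda<\epsilon$. Lemma~\ref{lem:ambiguity} gives
$H_\lambda(\C_n)\to0$. Let $V$ be the difference between the transmitted word of
$\C_n'$ and its ML estimate. By \eqref{eq:tail} at $\lambda$,
\[
 \Pr\{\|V\|\geq j\}=O\bigl(e^{-c\max\{j,d/2\}}\bigr)\qquad(j\geq1).
\]
Therefore $\E\|V\|\to0$, which proves (a).

Lemma~\ref{lem:weights} gives $\log N_k=O(k)$ for $k\geq1$, and $\|V\|=0$ forces
$V=0$. Hence
\[
 H(X\mid Y,\pi)\leq H(V)\leq H(\|V\|)+O(\E\|V\|)\to0,
\]
since a nonnegative integer variable with vanishing mean has vanishing entropy.
The left side is the mean equivocation of $D\pi\C_n'$ on $\mathrm{BSC}(p)$. For
every input distribution, $\mathrm{BSC}(p)$ leaves the largest equivocation among
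BMS channels of capacity at least $1-h_2(p)$; see \cite[Ch.~7]{Sasoglu} or
\cite[Sec.~4.3]{KasaiMAP}. An equivocation of $H$ bits bounds the ML block error
by $1-2^{-H}$. This proves (b).
\end{proof}

\section{Codes that miss erasure capacity}\label{sec:gap}

The comparison in Theorem~\ref{thm:compare} is strict away from $\alpha=1/2$. A
small loss on the BEC can therefore matter only at central weights, where it
competes with the quadratic term of Lemma~\ref{lem:central}.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $h_2(p_0)=1-R$, and put
\[
 c_*=c_{p_0/2},\qquad m_0=2^{R/2}-1,\qquad\Lambda=(4R^2c_*\ln2)^{-1}.
\]
All smallness conditions on $\delta_0$ below depend only on $R$. For small
$\delta_0$ we can choose $p_1$ with $\max\{p,p_0/2\}<p_1<p_0$ that still satisfies
the inequality assumed for $p$. Restrict the noise to $|Z|\leq p_1(n-1)$, as in
\eqref{eq:union}, and write $\alpha=k/n=(1-m)/2$.

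Consider first $m\geq m_0$. By Theorem~\ref{thm:compare} and continuity, there is
$\beta>0$ such that $K_{p_0}(\alpha)\geq\omega_{1-R}(\alpha)+2\beta\alpha$ on this
range. By \eqref{eq:slope}, $\omega_\epsilon\leq\omega_{1-R}+\beta\alpha$ for
small $\delta_0$. Enlarging the noise event, apply Lemma~\ref{lem:pair} with
threshold $p_0$. Weight $k$ contributes $O(2^{H_\epsilon}\sqrt k\,e^{-\beta k})$.

For $m\leq m_0$, let $T$ contain each coordinate independently with probability
$y$. With rank taken among the columns of a generator matrix, define
\[
 \rho(y)=\frac1n\E(|T|-\rank T)=y-\frac{\dim\C_n-H_{1-y}}n .
\]
The derivative $\rho'(y)$ is the average over $i$ of the probability that
$T\setminus\{i\}$ determines coordinate $i$. Thus $\rho$ is convex and
nondecreasing, with $\rho(0)=0$ and $\rho(R+\delta)=\delta+o(1)$. Set
$y=\log_2(1+m)\leq R/2$. The first inequality of \eqref{eq:sam}, with
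$\lambda=1-y$ and $\theta=\alpha/(1-\alpha)$, gives
\[
 n^{-1}\ln N_k\leq h(\alpha)-h(p_0)+\rho(y)\ln2+o(1).
\]
By Lemma~\ref{lem:central}, uniformly on this range,
\begin{equation}\label{eq:middle}
 n^{-1}\ln N_k-K_{p_1}(\alpha)
 \leq h(p_1)-h(p_0)+\rho(y)\ln2-c_*m^2+o(1).
\end{equation}

In case (a), convexity and $y\ln2\leq m$ give $\rho(y)\ln2\leq\delta m/R+o(1)$.
Since $\delta m/R-c_*m^2\leq\Lambda\delta^2\ln2$, the right side of
\eqref{eq:middle} is eventually below a negative constant.

In case (b), transitivity makes $\rho'$ the probability of a single increasing
event. Hence $\rho'(y_0^b)\leq\rho'(y_0)^b$ for
$b\geq1$~\cite[Theorem~2.38]{Grimmett}; the same inequality is applied to erasure
decoding in~\cite{SamSberlo}. Take $y_0=R/2$. Convexity gives
$\rho'(y_0)\leq2\delta/R+o(1)$, which is below $y_0$ for small $\delta_0$ and
large $n$. Then $\rho'(y)\leq\rho'(y_0)y/y_0$ for $y\leq y_0$, and so
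\[
 \rho(y)\ln2\leq\frac{2\delta m^2}{R^2\ln2}+o(1)\leq c_*m^2+o(1)
\]
for small $\delta_0$. Again \eqref{eq:middle} is eventually below a negative
constant.

In both cases the central weights contribute $e^{-\Omega(n)}$, which proves
\eqref{eq:tail}. If $H_\epsilon\to0$, then $B_\epsilon\to0$, and the proof of
Corollary~\ref{cor:block} applies with $\lambda=\epsilon$.

For sharpness, put $f=\delta/(R+\delta)\geq\delta$. Take BEC-capacity-achieving
codes of length $\lfloor(1-f)n\rfloor$ and limiting rate $R+\delta$, and append
zeros. The result has limiting rate $R$ and $H_\epsilon=o(n)$. After interleaving,
an expected fraction $f^2+o(1)$ of adjacent pairs consists of two appended zeros
and carries no information. The bound \eqref{eq:tail} would imply
$H(X\mid Y,\pi)=o(n)$, hence $R\leq(1-f^2)(1-h_2(p))$. This forces
$h_2(p)\leq1-R-R\delta^2$.
\end{proof}

For an example of (b), take the tensor product of the even-weight code of a large
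fixed length $b$ with RM codes of limiting rate $Rb/(b-1)$. It is transitive, and
decoding the RM rows gives the hypothesis with $\delta=R/(b-1)$. Its $n/b$
disjoint checks force $\rho(R)\geq R^b/b$, so it misses BEC capacity. It
nevertheless satisfies \eqref{eq:tail} all the way to the Markov capacity.

\section{Threshold saturation}\label{sec:coupling}

We now pass from optimal to sum-product decoding. The tools are density-valued
forms of known arguments: the two-sided potential of~\cite{KRU}, Maxwell
saturation~\cite{Yedla}, and the use of area identities to relate the two
decoders~\cite{Giurgiu}. The new input is Theorem~\ref{thm:main}(a).

Use the terminated ensemble of \cite[Sec.~3.1]{KasaiBMS}, with width $w$ and
design rate $R=r/\ell$. Each of $L$ sections has $M$ transmitted variables of
degree $g$ and $RM$ punctured variables of degree $\ell$. There are $L+w-1$
sections of $M$ checks, each check having $r$ punctured and $g$ transmitted
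sockets. As in~\cite{KasaiMarkov}, transmission uses an $L$-section interleaver.

For the analysis, keep each check with probability $s$. For pairs of laws
$x=(x_1,x_2)$ and $y=(y_1,y_2)$, put $v(x)=x_1^{\cc r}\cc x_2^{\cc g}$ and
\begin{align*}
 \mathsf g_s(x)&=s\bigl(x_1^{\cc(r-1)}\cc x_2^{\cc g},\
     x_1^{\cc r}\cc x_2^{\cc(g-1)}\bigr)+(1-s)(\Delta_0,\Delta_0),\\
 \mathsf f_p(y)&=\bigl(y_1^{\star(\ell-1)},\
     e_p(y_2^{\star g})\star y_2^{\star(g-1)}\bigr).
\end{align*}
The coupled recursion is
\begin{equation}\label{eq:DE}
 x_j=\frac1w\sum_{k=0}^{w-1}o_{j-k},\qquad u_j=\mathsf g_s(x_j),\qquad
 y_i=\frac1w\sum_{k=0}^{w-1}u_{i+k},\qquad o_i\leftarrow\mathsf f_p(y_i),
\end{equation}
where $i,j$ index sections. The pairs $o_1,\ldots,o_L$ start at
$(\Delta_0,\Delta_0)$, and all others are held at
$(\Delta_\infty,\Delta_\infty)$. The code corresponds to $s=1$, and its BEC
recursion replaces $e_p$ by the BEC law.

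Define $\ip xy=rH(x_1\star y_1)+gH(x_2\star y_2)$ and
\begin{gather*}
 \mathcal P(y)=RH(y_1^{\star\ell})+\Theta_p(y_2^{\star g}),\qquad
 \mathcal Q(x)=rH(x_1)+gH(x_2)-sH(v(x)),\\
 \Psi_{p,s}(x,y)=\mathcal P(y)+\mathcal Q(x)-\ip xy .
\end{gather*}
At $s=1$ and $y=\mathsf g_1(x)$, this is the negative of the potential
in~\cite{KasaiMarkov}. A \emph{fixed point} satisfies $x=\mathsf f_p(y)$ and
$y=\mathsf g_s(x)$. Fixed points form a nonempty compact set; let $F_p(s)$ be the
maximum of $\Psi_{p,s}$ on it. Substitution gives $F_p(0)=R+h_2(p)$, and the
perfect fixed point gives $F_p(1)\geq0$.

By (F1) and entropy duality, the derivatives of $\mathcal P$ and $\mathcal Q$
along mixtures are $\ip{\mathsf f_p(y)}{\dot y}$ and
$\ip{\dot x}{\mathsf g_s(x)}$. Both maps are monotone. For $x\preceq x'$ and
$y\preceq y'$, integration and \eqref{eq:sign} give
\begin{equation}\label{eq:tangent}
 \mathcal P(y')-\mathcal P(y)\geq\ip{\mathsf f_p(y)}{y'-y},\qquad
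 \mathcal Q(x')-\mathcal Q(x)\geq\ip{x'-x}{\mathsf g_s(x)} .
\end{equation}

\begin{lemma}[Ordered ascent]\label{lem:ascent}
If $x\preceq\mathsf f_p(y)$ and $y\preceq\mathsf g_s(x)$, with equality in at
least one, then $\Psi_{p,s}(x,y)\leq F_p(s)$.
\end{lemma}
\begin{proof}
If $x=\mathsf f_p(y)$, replace $y$ by $\mathsf g_s(x)$. If $y=\mathsf g_s(x)$,
replace $x$ by $\mathsf f_p(y)$. Each step preserves the hypothesis and, by
\eqref{eq:tangent}, does not decrease $\Psi_{p,s}$. The alternating sequence is
monotone and converges to a fixed point.
\end{proof}

\begin{lemma}[A dominating fixed point]\label{lem:dominate}
For all $p,s,w$ there is a fixed point $(x^*,y^*)$ with
$\Psi_{p,s}(x^*,y^*)\geq F_p(s)-(r+g)/w$ such that, for every $L$, the limit of
\eqref{eq:DE} has $x_j\preceq x^*$ and $y_i\preceq y^*$ in every section.
\end{lemma}
\begin{proof}
Let $(x^\circ,y^\circ)$ attain $F_p(s)$. Hold $o_i=x^\circ$ for $i\leq0$, and run
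\eqref{eq:DE} on all $i\geq1$ from $(\Delta_0,\Delta_0)$. By induction, the
iterates improve with time, degrade with $i$, and are degraded from those of every
terminated chain. Consider their limit profile. As $i\to\infty$, it converges
monotonically to a fixed point $(x^*,y^*)$, which has the stated domination
property. Far to the left it equals $(x^\circ,y^\circ)$.

We have $o_i\preceq\mathsf f_p(y_i)$ for all $i$, with equality for $i\geq1$.
Write $\nabla$ for the backward difference. Summing \eqref{eq:tangent} along the
profile and using \eqref{eq:sign},
\begin{align*}
 &\mathcal P(y^*)-\mathcal P(y^\circ)+\mathcal Q(x^*)-\mathcal Q(x^\circ)
 \geq\sum_i\ip{o_{i-1}}{\nabla y_i}+\sum_j\ip{\nabla x_j}{u_{j-1}}\\
 &\qquad=\frac1w\sum_{k=0}^{w-1}\sum_i
 \bigl[\ip{o_{i-1}}{\nabla u_{i+k}}+\ip{\nabla o_i}{u_{i+k-1}}\bigr]\\
 &\qquad=\ip{x^*}{y^*}-\ip{x^\circ}{y^\circ}
 -\frac1w\sum_{k=0}^{w-1}\sum_i\ip{\nabla o_i}{\nabla u_{i+k}} .
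\end{align*}
All summands are nonnegative, which justifies the rearrangements. The last double
sum is at most
$\sum_{i,j}\ip{\nabla o_i}{\nabla u_j}=\ip{x^*-x^\circ}{y^*-y^\circ}\leq r+g$.
\end{proof}

\begin{lemma}[Sign of the potential]\label{lem:area}
If the family decodes $\mathrm{BEC}(\epsilon)$ and $h_2(p)<\epsilon$, then
$F_p(1)=0$.
\end{lemma}
\begin{proof}
Let the punctured and transmitted vectors $U,V$ consist of iid fair bits. Send $V$
through the Markov channel, and reveal each syndrome bit with probability $s$. Let
$\mathcal H(s)$ be the resulting conditional entropy of $(U,V)$, averaged over the
graph and interleaver. Then $\mathcal H(0)=LMF_p(0)+O(1)$.

At $s=1$, subtracting a coset representative makes $(U,V)$ uniform on the extended
code. Then $V$ is uniform on a linear code, and
$H(U,V\mid Y)=H(V\mid Y)+H(U\mid V)$ on either channel.
Theorem~\ref{thm:main}(a) therefore bounds $\mathcal H(1)$ by the mean BEC
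equivocation of the extended code, plus $o(M)$. The latter equivocation is at most
the expected number of bits left erased by the iterative decoder. By hypothesis,
\begin{equation}\label{eq:upper}
 \limsup_{M\to\infty}\mathcal H(1)/M\leq L\xi_w,
\end{equation}
where $\xi_w\to0$ as $w\to\infty$ and $\xi_w$ does not depend on $L$.

The quantity $-\mathcal H'(s)$ is the sum, over checks, of the entropy of a
syndrome bit given $Y$ and the other revealed syndrome bits. It is nonincreasing
in $s$ and at most $(L+w-1)M$. Keeping only the observations in a decoding
neighbourhood can only increase each term. Apply (F2), with independent erasure
marks on the checks. Let $M$, the window radius and the iteration count grow, in
that order. Lemma~\ref{lem:dominate} gives
\[
 \limsup_{M\to\infty}\,[-\mathcal H'(s)/M]\leq(L+w-1)H(v(x^*)).
\]
Fix an integer $N$ and let $s\geq1/N$. Lemma~\ref{lem:ascent} applies to
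$(x^*,y^*)$ at $s-1/N$, where the value of $\Psi$ is larger by $H(v(x^*))/N$.
Hence
\[
 0\leq H(v(x^*))/N\leq F_p(s-1/N)-F_p(s)+(r+g)/w .
\]
Now $\mathcal H(0)-\mathcal H(1)\leq N^{-1}\sum_{k=0}^{N-1}[-\mathcal H'(k/N)]$.
Bound the term $k=0$ trivially, and telescope the last display over
$s=1/N,\ldots,1$. With \eqref{eq:upper}, this gives
\[
 L\bigl(F_p(0)-\xi_w\bigr)\leq(L+w-1)
 \Bigl[\frac1N+F_p(0)-F_p(1)+\frac{N(r+g)}w\Bigr].
\]
Divide by $L$, and let $L$, $w$ and $N$ tend to infinity in turn. We obtain
$F_p(1)\leq0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spa}]
Choose $p'\in(p,1/2)$ with $h_2(p')<\epsilon$. Adding independent Markov noise
turns $p$ into $p'$, so $\mathsf f_p\preceq\mathsf f_{p'}$. Let $(x^*,y^*)$ be the
fixed point of Lemma~\ref{lem:dominate} at $(p,1,w)$, and put
$d=(y_2^*)^{\star g}$. Lemmas~\ref{lem:ascent} and~\ref{lem:area} give
$\Psi_{p',1}(x^*,y^*)\leq0$. Therefore
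\begin{equation}\label{eq:slack}
 \Theta_{p'}(d)-\Theta_p(d)
 =\Psi_{p',1}(x^*,y^*)-\Psi_{p,1}(x^*,y^*)\leq(r+g)/w .
\end{equation}

To bound the left side from below, take iid fair inputs $X$ with side observations
$W$ of law $d$. Let $O=DX\oplus Z$, and let $O'$ be its degraded version of
crossover probability $p'$. By the chain rule,
\[
 H(X\mid O',W)-H(X\mid O,W)=I(X;O\mid O',W)
 \geq\sum_tI(X_t;O_t\mid X_{-t},O_{<t},O',W).
\]
Here $X_{-t}$ lists all inputs but $X_t$. Writing $b_p$ for the law of
$\mathrm{BSC}(p)$, every interior term equals
\[
 J(d)=H(d\star b_p\star b_{p'})-H(d\star b_p\star b_p).
\]
The function $J$ is continuous. It is positive unless $d=\Delta_\infty$, because
the law of $O_t$ given $(X,O_t')$ depends on $X_t$. By \eqref{eq:slack},
$J(d)\leq(r+g)/w$, so compactness gives $d\to\Delta_\infty$ as $w\to\infty$.

Bhattacharyya parameters multiply under $\star$, so $y_2^*\to\Delta_\infty$. This
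law is degraded from both $x_1^*$ and $x_2^*$, since $g\geq2$. These two laws, and
with them $y_1^*$, therefore tend to $\Delta_\infty$. Domination completes the
proof, uniformly in $L$ and the section.
\end{proof}

\section{Conclusion and extensions}\label{sec:extensions}

For interleaved linear codes, the BEC can replace general BMS channels as the
comparison for symmetric Markov noise. Linearity is essential. Random codes with
Bernoulli$(a)$ entries reach rate $(1-\epsilon)h_2(a)$ on the BEC. On Markov noise
their information rate is $O(a)$, as one sees by comparing output laws with that
of the zero word. This is much smaller when $a$ is small.

Corollary~\ref{cor:block} also needs both modifications of the code. The all-one
word must be removed. Without interleaving, every subcode of codimension at most
one of a positive-rate RM code, in its natural order, contains a nonzero word with
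at most three transitions. Its block error then stays bounded away from zero.

Several questions remain. We give no explicit interleaver, and no efficient decoder
for general codes. Theorem~\ref{thm:spa} gives vanishing DE error as the width
grows, whereas \cite{KasaiMarkov} obtains exactly zero at a finite width for degree
three. Finally, the reduction fails for iid noise~\cite{HKMU}, and we do not know
which other stationary noise processes admit it. Two-state chains with unequal
switching probabilities, which include both iid and symmetric Markov noise, are the
first case to examine.

\end{document}
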